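# A UNIVERSAL D.C. DECOMPOSITION WITH ONE SLACK VARIABLE: ε-GLOBAL CONVERGENCE OF THE DCA ON COMPACT CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pham Dinh Tao and Le Thi Hoai An asked which d.c. decompositions and initial points make the DCA converge to a global solution. We give an answer for the minimization of any difference $f$ of finite convex functions over a closed convex subset of the unit ball of $\mathbb R^n$, written with a slack variable as $\min\{f(x)+t: t\ge0\}$. We add to both d.c. components one convex function $\theta(x,t)$, a locally finite maximum of convex quadratics that depends only on $n$. The DCA must linearize $\theta$ along one of its active pieces and is otherwise unchanged. Its limit value is then within $\varepsilon$ of the global minimum, for every feasible starting point and every sufficiently large initial slack in a fixed set of density one. For semialgebraic data and large enough slacks in that set, its limit points are exact global solutions. On smooth programs, the same $\theta$ lets the DCA reproduce any finite deterministic gradient method to any tolerance. The uniform guarantee fails without the slack variable, and it fails for every differentiable $\theta$. These are existence results in exact arithmetic and do not provide a practical algorithm.

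*Key words.* d.c. programming, DCA, d.c. decomposition, regularization techniques, global optimality, slack variable, gradient methods.

## 1. Introduction

A d.c. program is a problem of the form

$$\text{(P)}\qquad \alpha=\inf\{f(x):=g(x)-h(x):\ x\in\mathbb R^n\},$$

with $g$ and $h$ convex. It is treated by two families of methods.

(i) *Global methods*, such as branch-and-bound and outer approximation [8], store what they have learned about the whole feasible set. They find global solutions at a cost that is exponential in general.

(ii) *The DCA* [19], [12] replaces $h$ by an affine minorant at the current point, solves the resulting convex program, and repeats. It retains only the current point, never compares values of $f$, and never increases the objective. It is regarded as a local method.

The DCA depends on the decomposition, since any finite convex function may be added to both components. In the introduction of [19], Pham Dinh Tao and Le Thi Hoai An ask for conditions on the decomposition and the initial point under which the DCA reaches a global solution. Positive answers are known for special problems, notably the trust region subproblem, with restarts or suitable starting points [20], [3]. For general programs the theory yields critical points, and modified algorithms yield directional stationary points [18], [11]. The decomposition has been studied as a choice of geometry [6], [17], and worst-case rates are given in [1], [7].

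We show that, once a slack variable is introduced, a single regularization serves all d.c. programs with finite components and a convex feasible set in the unit ball. The regularizing function has kinks, and the DCA is required to use the gradient of an active piece.

(a) For all large initial slacks in a set of density one, the DCA converges in value to within $\varepsilon$ of $\alpha$. For semialgebraic programs, including nonconvex quadratic programs over polytopes, large slacks in that set give exact global solutions (Theorem 1).

(b) On smooth programs whose feasible set has an interior, every finite deterministic gradient method is reproduced by this same DCA, up to an arbitrarily small error. The method is selected by the initial slack (Theorem 2). This extends the observation in [19, Section 7] that the proximal point and gradient projection methods are instances of the DCA.

(c) The uniform guarantee in (a) cannot hold without the slack variable, with a differentiable regularizing function, or with $\varepsilon=0$ (Theorem 3).

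The slack has two roles. Its decrease pays for increases of $f$, and its value records the past of the iteration. The main task is to show that any finite decision tree can be carried by the kinks of a jointly convex function. Global convergence then comes from an exhaustive search encoded in that function.

Storing the state of a computation in a real coordinate is an old idea [14]. The closest results in spirit are those of Abbe and Sandon [2], who make stochastic gradient descent emulate learning algorithms by designing a network, and of Disser and Skutella [5], who make the simplex method solve hard problems by designing an instance. Here the instance is arbitrary and only its decomposition is designed. Additional variables have also been used to reshape nonconvex problems [13], [9]. Our slack variable removes no local minimizer.

Section 2 describes the algorithm and states the main theorem. Section 3 constructs the regularizing function, and Section 4 proves global convergence. Gradient methods are treated in Section 5 and the impossibility results in Section 6.

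## 2. The regularized DCA in slack form

### 2.1. Description of the algorithm

Let $X=\mathbb R^n$ and let $B$ be its closed Euclidean unit ball. Throughout, the data of (P) satisfy

$$g=g_0+\chi_C,\qquad g_0,h:X\to\mathbb R\ \text{ convex},\qquad \emptyset\ne C\subset B\ \text{ closed and convex}.$$

Here $\chi_C$ is the indicator function of $C$, and $P_C$ will denote the projection onto $C$. Any compact feasible set can be scaled into $B$.

For $L\ge1$, we say that (P) has *size at most* $L$ if all subgradients of $g_0$ and $h$ at points of $C$ have norm at most $L$. Then $f$ is $2L$-Lipschitz on $C$. Every program has finite size. A point $x$ is *critical* if $\partial g(x)\cap\partial h(x)\neq\emptyset$, and $f(x)$ is then a *critical value*.

Write (P) as $\min\{s: f(x)\le s\}$ and put $t=s-f(x)$. This gives the *slack form*

$$\alpha=\min\{F(x,t):=f(x)+t:\ x\in C,\ t\ge0\}.$$

As in [19, Section 5.1], each convex function $\theta:X\times\mathbb R\to\mathbb R$ gives a decomposition $F=G-H$, where

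$$G(x,t)=g(x)+t+\chi_{\mathbb R_+}(t)+\theta(x,t),\qquad H(x,t)=h(x)+\theta(x,t).\tag{1}$$

A *DCA sequence* $z^k=(x^k,t^k)$ starts in $C\times\mathbb R_+$ and satisfies

$$p^k\in\partial H(z^k),\qquad z^{k+1}\in\operatorname{argmin}\{G(z)-\langle p^k,z\rangle\}.\tag{2}$$

This minimum is attained. Indeed, $C$ is compact, and $\theta$ is bounded below by its linearization at $z^k$, so the term $t$ makes the subproblem coercive.

Our function will have the form

$$\theta=\max_v\theta_v,\tag{3}$$

where the *pieces* $\theta_v$ are convex polynomials of degree at most two, and only finitely many of them attain the maximum on any bounded set. A DCA sequence is *admissible* if

$$p^k=(y^k,0)+\nabla\theta_v(z^k),\qquad y^k\in\partial h(x^k),\qquad \theta_v(z^k)=\theta(z^k).$$

Both $y^k$ and the active piece $v$ may be chosen arbitrarily at each step. Taking an active piece is the rule used for polyhedral functions in [19, Section 4.2].

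### 2.2. The global convergence theorem

A measurable set $\Omega\subset\mathbb R_+$ has *density one* if $|\Omega\cap[0,R]|/R\to1$ as $R\to\infty$.

**Theorem 1.** *There exist a function $\theta$ of the form (3) and a set $\Omega\subset\mathbb R_+$ of density one, both depending only on $n$, with the following properties. Each property holds for every $x^0\in C$ and every admissible DCA sequence.*

(i) *For all $L\ge1$ and $\varepsilon>0$ there is $R=R(n,L,\varepsilon)$ such that the following holds when (P) has size at most $L$, $t^0\in\Omega$ and $t^0\ge R$. The slack $t^k$ is zero for all large $k$, every limit point of $\{x^k\}$ is critical, and*

$$\lim_{k\to\infty}f(x^k)\le\alpha+\varepsilon .$$

(ii) *Suppose that (P) has finitely many critical values, as is the case when $g_0$, $h$ and $C$ are semialgebraic. Then there is $R$, depending on (P), such that for $t^0\in\Omega$ and $t^0\ge R$ every limit point of $\{x^k\}$ is a global solution of (P).*

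(iii) *For all $L\ge1$ and $0<\varepsilon\le1$ there is an initial slack $t^0$, depending only on $n,L,\varepsilon$, such that on every program of size at most $L$*

$$f(x^k)\le\alpha+\varepsilon\qquad\text{for all }k\ge(230L/\varepsilon)^{n+1}.$$

**Comments on Theorem 1.**

(i) No information about the solutions enters $\theta$ or $\Omega$. If $t^0$ is drawn uniformly from $[0,R]$, the probability of convergence to within $\varepsilon$ of $\alpha$ tends to one as $R\to\infty$.

(ii) The DCA remains a descent method for $F$. The local minimizers of $F$ are exactly the points $(x,0)$ with $x$ a local minimizer of $f$.

(iii) The number of pieces involved and the initial slacks are enormous. The theorem does not reduce the computational cost of global optimization.

## 3. Construction of the regularizing function

### 3.1. Schedules

We first describe an algorithm with memory. It is a DCA for (P) whose regularizing function changes at each step according to approximate readings of the earlier iterates.

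A *schedule* consists of:

- a rational number $\eta>0$ and an integer $N\ge1$;
- a finite set $Z\subset B\cap\mathbb Q^n$ such that every point of $B$ is within $\eta$ of $Z$;
- a strongly convex quadratic polynomial $\varphi_\omega$ on $X$, with rational coefficients, for each word $\omega$ of length $0,\dots,N-1$ over the alphabet $Z$.

There are countably many schedules.

A sequence $x^1,x^2,\dots$ in $C$ *follows* the schedule if there are *readings* $\hat x^k\in Z$, with $\|\hat x^k-x^k\|\le\eta$ for $k\le N$, such that for all $k\ge1$

$$x^{k+1}=\operatorname{argmin}\{g(x)+\varphi_{k+1}(x)-\langle y^k+\nabla\varphi_k(x^k)+e^k,x\rangle\}.\tag{4}$$

Here $y^k\in\partial h(x^k)$, and

$$\begin{aligned}\varphi_k&=\varphi_{\hat x^1\cdots\hat x^{k-1}},&\|e^k\|&\le2\eta&&\text{for }k\le N,\\ \varphi_k&=\tfrac12\|\cdot\|^2,&e^k&=0&&\text{for }k>N.\end{aligned}$$

### 3.2. Realizing all schedules by one convex function

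**Proposition 1.** *Let $\mathcal S_1,\mathcal S_2,\dots$ be schedules. There exist a function $\theta$ of the form (3) and compact intervals $I_1<I_2<\cdots$ in $\mathbb R_+$, possibly reduced to points, such that:*

(i) *for every program (P) and every admissible DCA sequence with $t^0\in I_\nu$, the sequence $x^1,x^2,\dots$ follows $\mathcal S_\nu$, and $t^k=0$ for all large $k$;*

(ii) *the union of the intervals $I_{2m}$ has density one.*

*Proof.* We arrange the pieces in finite groups called *gates*. Each gate will form a kink of $\theta$ at one value of $t$. Each piece $v$ carries a function $\varphi_v$ on $X$ and a *successor* $\sigma(v)$, the gate to which it sends the DCA.

*Step 1. The gates.* There are three kinds.

- The *bottom gate* has one piece. Its function is $\frac12\|\cdot\|^2$ and its successor is the bottom gate.
- A *plain gate* has two pieces, with signs $-$ and $+$ in that order. Both have the function $\frac12\|\cdot\|^2$, and they have the same successor.
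- For a schedule with data $\eta,N,Z$, order the set $\Sigma=\{-,+\}\times Z$ so that the letters with sign $-$ come first. Each word $w$ over $\Sigma$ of length at most $N-1$ defines a *reading gate*, with one piece for each letter $(\pm,c)$. The function of this piece is

$$\varphi_\omega(x)+\eta\big(\langle c,x\rangle-\tfrac12\|c\|^2\big),\tag{5}$$

where $\omega$ is $w$ with its signs erased. If $w$ has length less than $N-1$, the successor of the piece is the gate of the word $w(\pm,c)$.

We place the gates in levels. Level $0$ is the bottom gate. The schedules $\mathcal S_1,\mathcal S_2,\dots$ then occupy successive blocks of levels, a schedule with horizon $N$ taking $N+1$ levels. Going upward, its first $N$ levels contain the reading gates of the words of length $N-1,N-2,\dots,0$, in lexicographic order. Its last level contains a plain gate, the *entry gate*, whose successor is the gate of the empty word.

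To each positive level we append, in last position, a plain gate called the *idle gate*. The bottom gate counts as the idle gate of level $0$. The pieces of the other idle gates, and those of the words of length $N-1$, have as successor the idle gate one level below.

Number the gates $0,1,2,\dots$ level by level, and order all pieces gate by gate. The construction has two properties:

(A) if $v$ belongs to gate $i\ge1$, then $\sigma(v)<i$;

(B) the map $v\mapsto\sigma(v)$ is nondecreasing.

Both hold because successors lie one level lower, appending letters respects lexicographic order, and idle gates come last.

*Step 2. The slopes in $t$.* We choose numbers $q_v$ that increase strictly with $v$. The bottom piece has $q_v=0$, and we put $W_0=(-\infty,0)$. For $i\ge1$, let $W_i$ be the open interval between the largest slope of a piece of gate $i$ with sign $-$ and the smallest slope of one with sign $+$. We require

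$$q_v-1\in W_{\sigma(v)}.\tag{6}$$

This holds for the bottom piece. Suppose that the slopes preceding $v$ have been chosen. By (A), $W_{\sigma(v)}$ is already defined. The intervals defined so far satisfy $W_0<W_1<\cdots$. By (B), the preceding slope therefore lies in the open interval $W_{\sigma(v)}+1$ or to its left. So that interval contains a larger number, which we take as $q_v$.

*Step 3. The positions.* Let $\underline q_i$ and $\bar q_i$ be the smallest and largest slopes in gate $i$. For $i\ge1$, let $D_i$ be the maximum of $|\varphi_v(x)|$ over $\|x\|\le i$ and the pieces of gates $0,\dots,i$. Put

$$\mu_i=\tfrac12(\underline q_i-\bar q_{i-1})>0,\qquad \Delta_i=1+2D_i/\mu_i .$$

Let $i_m$ be the entry gate of $\mathcal S_{2m}$. Define

$$\Lambda_{i_m}=m\sum_{i=1}^{i_{m+1}}\Delta_i,\qquad \Lambda_i=0\ \text{ for all other } i,$$

$$T_0=0,\qquad T_i=T_{i-1}+\Lambda_{i-1}+\Delta_i .$$

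Let $\beta$ be the continuous function on $\mathbb R_+$ with $\beta(0)=0$ that has slope $\bar q_i$ on $[T_i,T_i+\Lambda_i]$ and slope $\bar q_{i-1}+\mu_i=\underline q_i-\mu_i$ on $[T_i-\Delta_i,T_i]$. It is convex. For a piece $v$ of gate $j$, set

$$\theta_v(x,t)=\varphi_v(x)+\beta(T_j)+q_v(t-T_j),$$

and let $\theta=\sup_v\theta_v$.

Take $t\in[T_i,T_i+\Lambda_i]$ and a piece $v$ of a gate $j\ne i$, and put $r=\max(i,j)$. Then

$$\beta(t)-\beta(T_j)-q_v(t-T_j)=\int_{T_j}^t(\beta'-q_v)\ \ge\ \mu_r\Delta_r>2D_r .$$

Indeed, if $j<i$, the integrand is nonnegative, and it is at least $\mu_i$ on $[T_i-\Delta_i,T_i]$. If $j>i$, it is at most $-\mu_j$ on $[t,T_j]$, an interval of length at least $\Delta_j$.

The last piece $v_i$ of gate $i$ equals $\varphi_{v_i}(x)+\beta(t)$ for these values of $t$. Hence

$$\theta_v(x,t)<\theta_{v_i}(x,t)\qquad\text{for }\|x\|\le r,\quad t\in[T_i,T_i+\Lambda_i].\tag{7}$$

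In particular, only pieces of gate $i$ are active on $B\times[T_i,T_i+\Lambda_i]$.

Apply (7) with $j=i+1$ and $t=T_i$. Since $q_v>q_{v_i}$, the inequality persists for all $t\le T_i$. By induction on $j$, every piece of a gate $j>i$ lies strictly below $\theta_{v_i}$ on the set $\{\|x\|\le i,\ t\le T_i\}$. As $T_i\to\infty$, the function $\theta$ has the form (3).

*Step 4. One iteration.* Suppose that the DCA uses the piece $v$ at $z^k$, and put $i=\sigma(v)$. Its subproblem is to minimize

$$g(x)-\langle y^k+\nabla\varphi_v(x^k),x\rangle+\theta(x,t)-(q_v-1)t,\qquad x\in C,\ t\ge0 .$$

Let $\Phi_i$ be the maximum of the functions carried by gate $i$. By (7), $\theta(x,T_i)=\Phi_i(x)+\beta(T_i)$ on $B$.

Fix $x\in C$. If $i\ge1$, each function of the gate occurs with both signs. So two pieces active at $(x,T_i)$ have slopes $q^-<q_v-1<q^+$, by (6). It follows that $T_i$ is the unique minimizer of $t\mapsto\theta(x,t)-(q_v-1)t$. If $i=0$, the same holds on $t\ge0$, because the bottom piece has slope $0>q_v-1$. Consequently

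$$t^{k+1}=T_i,\qquad x^{k+1}=\operatorname{argmin}\{g(x)+\Phi_i(x)-\langle y^k+\nabla\varphi_v(x^k),x\rangle\}.\tag{8}$$

If $i$ is a reading gate, (5) shows that the active pieces at $z^{k+1}$ are those for which $c$ is a point of $Z$ nearest to $x^{k+1}$. We take the point $c$ of the piece used by the DCA as the reading $\hat x^{k+1}$. Moreover, $\Phi_i=\varphi_\omega+\eta V$, where

$$V(x)=\max_{c\in Z}\big(\langle c,x\rangle-\tfrac12\|c\|^2\big)$$

is convex and $1$-Lipschitz.

*Step 5. The whole sequence.* Let $I_\nu=[T_i,T_i+\Lambda_i]$, where $i$ is the entry gate of $\mathcal S_\nu$, and take $t^0\in I_\nu$. By (7) and (8), for $1\le k\le N$ the iterate $z^k$ lies at a reading gate whose word, without signs, is $\hat x^1\cdots\hat x^{k-1}$. Later iterates pass down the idle gates to the bottom gate and remain there, with $t^k=0$.

The optimality condition for (8) is that for (4) with

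$$e^k=\eta\hat x^k-\eta\zeta,\qquad \zeta\in\partial V(x^{k+1}).$$

The first term is absent for $k>N$ and the second for $k\ge N$. This proves (i).

Let $R$ lie between the right endpoints of $I_{2m}$ and $I_{2m+2}$. The part of $[0,R]$ outside the even-numbered intervals has measure at most $\sum_{i\le i_{m+1}}\Delta_i=\Lambda_{i_m}/m\le R/m$. This proves (ii). □

## 4. Global convergence of the DCA

### 4.1. Steering the iterates

A schedule can move the iterate near any chosen feasible point and measure a difference of subgradients there. It can also return to the ordinary DCA with almost no loss in the objective.

**Lemma 1.** *Let $\rho\ge1$ and $K\ge2$ be integers and let $\gamma>0$. Let $\eta\le1/(4\rho)$ be a positive rational number, small enough in terms of $\rho,K,\gamma$, and let $Z$ be as in Section 3.1. Suppose that for $2\le k\le K$ a target $c^k\in B\cap\mathbb Q^n$ is prescribed as a function of $\hat x^1,\dots,\hat x^{k-1}$. Then there is a schedule such that every sequence following it, on a program of size at most $L$, satisfies:*

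(i) $\|x^k-P_C(c^k)\|\le3L/\rho$ *for* $2\le k\le K$;

(ii) *for $2\le k\le K$ there is $u^k\in\partial g(x^k)$ with* $\|u^k-y^{k-1}-\rho(c^k-\hat x^k)\|\le4\rho\eta$;

(iii) $f(x^k)\le f(x^K)+\gamma$ *for all* $k\ge K$.

*Proof.* For $k\le K$ take

$$\varphi_k(x)=\tfrac\rho2\|x\|^2-\langle\xi^k,x\rangle,\qquad \xi^1=0,\qquad \xi^k=\xi^{k-1}+\rho(c^k-\hat x^{k-1}).$$

The optimality condition for (4) reads

$$u^k:=y^{k-1}+\rho(c^k-x^k)+r^k\in\partial g(x^k),\qquad r^k=\rho(x^{k-1}-\hat x^{k-1})+e^{k-1}.$$

Since $\|r^k\|\le3\rho\eta$, we obtain (ii).

The vector $u^k$ is the sum of some $u\in\partial g_0(x^k)$ and a normal vector to $C$ at $x^k$. Therefore

$$x^k=P_C\big(c^k+(y^{k-1}+r^k-u)/\rho\big).$$

Now $\|y^{k-1}+r^k-u\|\le3L$, and (i) follows.

For (iii), put $\psi=\frac12\|\cdot\|^2-\varphi_K$. As $\|\xi^K\|\le2\rho(K-1)$, we have $|\psi|\le2\rho K$ on $B$. Fix an integer $M\ge8\rho K/\gamma$, and set

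$$N=K+M,\qquad \varphi_{K+j}=\varphi_K+\tfrac jM\psi\quad(0\le j\le M).$$

These functions are strongly convex, and $\varphi_N=\frac12\|\cdot\|^2$. Compare the values at $x^{k+1}$ and $x^k$ in (4), and use the convexity of $h$ and $\varphi_k$. For $K\le k<N$ this gives

$$(f+\psi/M)(x^{k+1})\le(f+\psi/M)(x^k)+4\eta .$$

The same comparison gives $f(x^{N+1})\le f(x^N)+4\eta$, and

$$f(x^{k+1})\le f(x^k)-\tfrac12\|x^{k+1}-x^k\|^2\qquad(k>N).\tag{9}$$

Thus $f(x^k)-f(x^K)\le4\rho K/M+4\eta(M+1)$ for all $k\ge K$. This is at most $\gamma$ when $\eta\le\gamma/(8M+8)$. □

### 4.2. A schedule that finds an ε-solution

A schedule sees neither values of $f$ nor the set $C$. It can nevertheless locate points of $C$ by Lemma 1(i), and compare their values by summing the measurements of Lemma 1(ii) along segments. Convexity makes the errors telescope, so no smoothness is needed.

**Proposition 2.** *For $L\ge1$ and $0<\varepsilon\le1$ there is a schedule such that every sequence following it, on a program of size at most $L$, satisfies $f(x^k)\le\alpha+\varepsilon$ for all $k\ge(230L/\varepsilon)^{n+1}$.*

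*Proof.* Put $\delta=\varepsilon/(8L)$. Let $A$ be a maximal subset of $B\cap\mathbb Q^n$ with mutual distances greater than $\delta$. Every point of $B$ is within $\delta$ of $A$, and a comparison of volumes gives $|A|\le(3/\delta)^n$. Choose

$$S=\lceil224L/\varepsilon\rceil,\qquad K=|A|(S+2)+2\le(230L/\varepsilon)^{n+1},$$

and an integer $\rho$ with $170L^2S/\rho\le\varepsilon/8$. We apply Lemma 1 with $\gamma=\varepsilon/4$, taking $\eta$ so small that also $16\rho\eta\le\varepsilon/8$.

For each $a\in A$ in turn, first use the target $a$, and let $\hat a$ be the resulting reading. Then use the targets

$$c_j=\hat x^1+jd\quad(j=0,\dots,S),\qquad d=(\hat a-\hat x^1)/S .$$

Write $x_j$ for the iterate produced by $c_j$ and $\hat x_j$ for its reading. Let $u_j\in\partial g(x_j)$ and $y_j\in\partial h(x_j)$ be the corresponding subgradients. The number

$$E(a)=\sum_{j=1}^S\rho\,\langle c_j-\hat x_j,d\rangle$$

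depends only on the readings. The last target $c^K$ is a point $a^*\in A$ that minimizes $E$.

We claim that

$$\big|E(a)-f(P_Ca)+f(x^1)\big|\le\kappa:=\frac{28L}S+\frac{82L^2S}\rho+8\rho\eta .\tag{10}$$

The points $\hat x^1$ and $\hat a$ are within $\eta$ of $C$, and by convexity so is each $c_j$. Lemma 1 then gives

$$\|x_j-c_j\|\le4L/\rho,\qquad \|u_j\|\le6L .$$

The subgradient inequalities for $g$ and $h$ yield

$$\langle u_{j-1}-y_j,\,x_j-x_{j-1}\rangle\le f(x_j)-f(x_{j-1})\le\langle u_j-y_{j-1},\,x_j-x_{j-1}\rangle .$$

Replacing $x_j-x_{j-1}$ by $d$ changes either bound by at most $7L\cdot8L/\rho$. After this replacement, the sums of the upper and lower bounds differ by

$$\langle u_S+y_S-u_0-y_0,\,d\rangle\le28L/S,$$

because $\|d\|\le2/S$. With $U=\sum_{j=1}^S\langle u_j-y_{j-1},d\rangle$, we obtain

$$|f(x_S)-f(x_0)-U|\le28L/S+56L^2S/\rho .$$

By Lemma 1(ii), $|E(a)-U|\le8\rho\eta$. Finally, $\|x_0-x^1\|\le5L/\rho$ and $\|x_S-P_Ca\|\le8L/\rho$. As $f$ is $2L$-Lipschitz on $C$, these displacements contribute at most $26L^2/\rho$. This proves (10).

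Some $a\in A$ is within $\delta$ of a global solution, and then $f(P_Ca)\le\alpha+2L\delta$. By (10) and Lemma 1(i),

$$f(x^K)\le f(P_Ca^*)+\frac{6L^2}\rho\le\alpha+2L\delta+2\kappa+\frac{6L^2}\rho\le\alpha+\frac{3\varepsilon}4 .$$

Lemma 1(iii) completes the proof. □

### 4.3. Proof of Theorem 1

Let $\mathcal S_{2m}$ be the schedule of Proposition 2 for $L=m$ and $\varepsilon=1/m$. Let $\mathcal S_1,\mathcal S_3,\mathcal S_5,\dots$ enumerate all schedules. Take $\theta$ from Proposition 1, and put $\Omega=\bigcup_mI_{2m}$. Every schedule is now realized from some initial slack, so Proposition 2 gives (iii).

For (i), fix $m\ge\max(L,1/\varepsilon)$ and let $R$ be the left endpoint of $I_{2m}$. If $t^0\in\Omega$ and $t^0\ge R$, then $t^0\in I_{2m'}$ for some $m'\ge m$. Hence $t^k=0$ and $f(x^k)\le\alpha+\varepsilon$ for all large $k$. By (9), $f(x^k)$ converges and $x^{k+1}-x^k\to0$. For large $k$, (4) gives

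$$y^k+x^k-x^{k+1}\in\partial g(x^{k+1}),\qquad y^k\in\partial h(x^k).$$

The $y^k$ are bounded and both subdifferentials have closed graphs. So every limit point is critical.

For (ii), choose $\varepsilon>0$ so that no critical value lies in $(\alpha,\alpha+\varepsilon]$, and apply (i) together with the continuity of $f$ on $C$.

It remains to recall why semialgebraic programs have finitely many critical values. Their critical set is semialgebraic. It therefore has finitely many connected components, and any two points of one component are joined within it by a continuous semialgebraic path $x(s)$ [4]. The functions $x(s)$, $g(x(s))$ and $h(x(s))$ are continuous, and differentiable outside a finite set. At any other interior parameter $s$, take $y\in\partial g(x(s))\cap\partial h(x(s))$. The subgradient inequalities force the derivatives of $g(x(s))$ and $h(x(s))$ both to equal $\langle y,x'(s)\rangle$. Hence $f$ is constant on each component. □

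## 5. Relation between the DCA and gradient methods

Fix a feasible set $C$ with nonempty interior. Call (P) *$L$-smooth* if it has size at most $L$ and if $g_0$ and $h$ are differentiable, with $L$-Lipschitz gradients on $C$. We write $\nabla f=\nabla g_0-\nabla h$.

A *gradient method of length $J$* is any family of maps $\mathcal A_j:X^{j-1}\to C$, $1\le j\le J$. After receiving answers $d_1,\dots,d_{j-1}$, it asks for the gradient at $a_j=\mathcal A_j(d_1,\dots,d_{j-1})$. Its output is $a_J$. No continuity or descent property is assumed.

**Theorem 2.** *Let $\theta$ be the function constructed for Theorem 1. For every gradient method on $C$, every $L\ge1$ and every $\varepsilon>0$, there is an initial slack with the following property. For every $L$-smooth program on $C$ and every admissible DCA sequence with that initial slack, there are vectors $d_1,\dots,d_J$ such that the points $a_j=\mathcal A_j(d_1,\dots,d_{j-1})$ satisfy*

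$$\|d_j-\nabla f(a_j)\|\le\varepsilon,\qquad \|x^{2j+1}-a_j\|\le\varepsilon\qquad(1\le j\le J).$$

*Moreover, $f(x^k)\le f(a_J)+\varepsilon$ for all $k\ge2J+1$.*

*Proof.* Put $\delta=\varepsilon/(8L)$. Choose a finite set $A$ of rational interior points of $C$ such that every point of $C$ is within $\delta$ of $A$. Take an integer $\rho$ so large that $3L/\rho$ is less than both $\delta$ and the distance from $A$ to the boundary of $C$.

Apply Lemma 1 with $K=2J+1$, $\gamma=\varepsilon/2$ and $4\rho\eta\le\varepsilon/2$. For $j=1,\dots,J$, let $c^{2j}=c^{2j+1}$ be a point of $A$ within $\delta$ of $a_j$, and define

$$d_j=\rho(c^{2j+1}-\hat x^{2j+1}).$$

Each target is a function of earlier readings. By Lemma 1(i), $x^{2j}$ and $x^{2j+1}$ are interior points of $C$ within $2\delta$ of $a_j$. Thus

$$u^{2j+1}-y^{2j}=\nabla g_0(x^{2j+1})-\nabla h(x^{2j}),$$

and Lemma 1(ii) gives $\|d_j-\nabla f(a_j)\|\le4L\delta+4\rho\eta\le\varepsilon$. Also $f(x^K)\le f(a_J)+4L\delta$, so Lemma 1(iii) gives the last assertion. By Section 4.3, this schedule is realized from some initial slack. □

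**Corollary 1.** *Let $L\ge1$ and $0<\varepsilon\le1$. For each class of $L$-smooth programs below, there is one initial slack from which every admissible DCA sequence satisfies $f(x^k)\le\alpha+\varepsilon$ for all $k\ge K$.*

(i) *For the programs on $C$ with $f$ convex, $K=O(\sqrt{L/\varepsilon})$.*

(ii) *For all programs on a cube inscribed in $B$, with $n\ge3$, $K=O((L/\varepsilon)^{n/2})$. The constant depends only on $n$.*

*Proof.* We apply Theorem 2 with a sufficiently small tolerance $\varepsilon'$.

(i) Nesterov's accelerated method [16, Section 3], with the Euclidean prox-function, asks for gradients only in $C$. After $J$ exact answers it returns a point with error $O(L/J^2)$. Its points are built from the answers by affine operations and projections. Errors of size $\varepsilon'$ in the answers therefore move its output by at most $\varepsilon'$ times a constant depending on $J$ and $L$.

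(ii) Let $\Gamma_i$ be the grid obtained by dividing each side of the cube into $2^i$ equal parts, and let $\Gamma_{-1}$ consist of one vertex $o$. For $0\le i\le m$, join each point of $\Gamma_i$ to a point of $\Gamma_{i-1}$ by a segment of length at most $2^{1-i}$. Estimate the change of $f$ on this segment by a Riemann sum with $S_i=\lceil2^{5(m-i)/2}\rceil$ gradients. Since $\nabla f$ is $2L$-Lipschitz, the error is at most $4L\,4^{-i}/S_i+2^{1-i}\varepsilon'$.

Summing over $i$, we know $f(a)-f(o)$ to within $14L\,4^{-m}+4\varepsilon'$ for every $a\in\Gamma_m$. Output the point with the smallest estimate.

Rounding a global solution $x^*$ to the nearest grid point $a$ preserves its active bounds. Hence $\langle\nabla f(x^*),a-x^*\rangle=0$ and $f(a)\le\alpha+L\,4^{-m}$. The output thus has error at most $29L\,4^{-m}+8\varepsilon'$. For $n\ge3$, the number of gradients is

$$\sum_{i=0}^m(2^i+1)^nS_i=O(2^{nm}).$$

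It remains to take $4^m$ of order $L/\varepsilon$. □

The exponent $n/2$ in (ii) is that of the classical lower bound for deterministic methods that use values and gradients of functions with Lipschitz gradient [15].

## 6. Limits of the choice of decomposition

**Lemma 2.** *For any d.c. decomposition $F=G-H$ and any DCA step, $F\le F(z^k)$ on the segment $[z^k,z^{k+1}]$.*

*Proof.* The convex function $G-H(z^k)-\langle p^k,\cdot-z^k\rangle$ majorizes $F$, equals $F(z^k)$ at $z^k$, and is minimal at $z^{k+1}$. □

**Theorem 3.** *In the following statements $C=B$.*

(i) *For every $x^0\in B$ there is a program of size at most $6$, with $f(x^0)\ge\alpha+1$, on which the DCA without slack stays at $x^0$ for every d.c. decomposition.*

(ii) *For every finite convex $\theta$ and every $z^0\in B\times\mathbb R_+$, there are a quadratic program of size at most $2$ and a DCA sequence (2), with unrestricted subgradients, such that $F(z^k)\ge\alpha+1$ for all $k$. In particular, Theorem 1(i) fails for every differentiable $\theta$.*

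(iii) *For every $\theta$ of the form (3) and every $z^0\in B\times\mathbb R_+$, there are a semialgebraic program of size at most $2$ and an admissible DCA sequence with $\lim F(z^k)>\alpha$.*

*Proof.* (i) Choose a unit vector $e$ with $\langle e,x^0\rangle\le0$, and put

$$g_0(x)=\|x-x^0\|,\qquad h(x)=6\max(0,\langle e,x\rangle-\tfrac12).$$

Then $x^0$ is a strict local minimizer with value $0$, while $f(e)\le-1$. By Lemma 2 the DCA cannot leave $x^0$.

(ii) We use a connectedness argument of the kind known as Buridan's principle [10]. For $s\in[-1,1]$, take $g_0(x)=sx_1$ and $h(x)=x_1^2$, where $x_1$ is the first coordinate. The optimal value is at most $-1$. Denote the objective in slack form by $F_s$.

Let $\mathcal R_k$ be the set of tuples $(s,p^0,z^1,\dots,p^{k-1},z^k)$ that satisfy (2). It is closed. It is bounded because $F_s$ does not increase along the iteration and $\partial H$ is bounded on bounded sets.

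Each new coordinate $p^j$ or $z^{j+1}$ ranges over a nonempty convex set determined by the preceding coordinates. A compact space that maps continuously onto a connected Hausdorff space, with connected fibres, is connected. By induction, $\mathcal R_k$ is connected.

Suppose that $F_s(z^k)<0$ throughout $\mathcal R_k$. Then $x_1^k$ never vanishes on $\mathcal R_k$. It is negative when $s=1$ and positive when $s=-1$, which contradicts connectedness. So some element of $\mathcal R_k$ has $F_s(z^k)\ge0$, and hence $F_s(z^j)\ge0$ for all $j\le k$. A diagonal subsequence gives a value of $s$ and an infinite DCA sequence with this property for all $j$.

(iii) Take

$$g_0(x)=\max(|x_1|,\tfrac12)+\tfrac12\|x\|^2,\qquad h(x)=|x_1|+\tfrac12\|x\|^2,$$

so that $\alpha=0$. Consider any admissible sequence. If $\lim F(z^k)>0$, we are done.

Otherwise $F(z^k)<\frac12$ for large $k$. Since $F\ge\frac12$ where $x_1=0$, Lemma 2 shows that $x_1^k$ eventually has constant sign. There is therefore a closed ball in $B\cap\{|x_1|>\frac12\}$, with centre $a$ and radius $r>0$, that contains no iterate. Replace $h$ by

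$$|x_1|+\max\big(\tfrac12\|x\|^2,\ \langle a,x\rangle-\tfrac12\|a\|^2+\tfrac12r^2\big).$$

This convex function agrees with $h$ outside that ball. The same sequence is admissible for the new program and its values still tend to $0$, whereas the new optimal value is at most $-r^2/2$. □

## Conclusion

The local character of the DCA depends on the formulation and the decomposition. With one slack variable and the active-piece rule, a single regularizing function makes the DCA $\varepsilon$-global, from suitable initial slacks, for all d.c. programs with finite components and a closed convex feasible set in the unit ball. It also reproduces every finite deterministic gradient method on smooth programs, to any tolerance.

The price is the size of the regularizing function and of the initial slack. It remains to determine how small the slack can be for given $L$ and $\varepsilon$, and which of these guarantees can be obtained from regularizing functions with a short description.
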